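\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\IRF}{\mathrm{IRF}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Root-$n$ Uniform Estimation of Structural Nonlinear Time Series Models with Bounded Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For block-recursive nonlinear autoregressions with bounded data, \citet{Bal} bounds the sup-norm error of a two-step series estimator. In additive models of smoothness $s$ his rate is $n^{-(s-1)/(2s+1)}$, up to a logarithm. We show that his assumptions permit rates faster even than Stone's. They force the innovations to place mass near the ends of their range, which a series estimator minimizing the largest residual can exploit. In additive models this estimator converges uniformly at the parametric rate $n^{-1/2}$, with a Gaussian limit. This holds for $s>2$ under Ballarin's conditions alone, and for every $s>1$ if the joint density of the regressors is bounded below. With $D$ unrestricted regressors the rate is $n^{-1/2}+(\log n/n)^{s/(s+D)}$. These rates are minimax. The estimated impulse responses obey a functional central limit theorem, with the same limit as if the nonlinear equation were known.
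\end{abstract}

\section{Introduction}

A linear autoregression cannot tell whether an economy reacts differently to large and small shocks, or to positive and negative ones. \citet{GHKP} developed a block-recursive framework for such questions with known nonlinear transformations, and \citet{Bal} allowed the nonlinearity to be unknown. His main result, Theorem~3.1, concerns a two-step least squares estimator of the nonlinear equation $\Pi_2$ on a sieve of dimension $K$. It states that
\[
\|\widehat\Pi_2^{\rm LS}-\Pi_2\|_\infty\le O_P\big(\zeta_{K,n}\lambda_{K,n}K/\sqrt n\big)+\|\widehat\Pi_2^*-\Pi_2\|_\infty .
\]
Here $\widehat\Pi_2^*$ uses the unobserved structural shocks, $\zeta_{K,n}$ is the largest norm of the basis vector, and $\lambda_{K,n}^{-2}$ is the smallest eigenvalue of its Gram matrix. For additive models of smoothness $s\ge1$, his Corollary~3.1 turns this into the rate $n^{-(s-1)/(2s+1)}(\log n)^{-3/(4s+2)}$. The eigenvalue condition $\lambda_{K,n}\lesssim1$ is used in the proof of the theorem and assumed in the corollary.

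The natural target for an improvement is the rate of \citet{Stone}, which is optimal with Gaussian errors. We show that one can go past it. Ballarin assumes that the outcome lies in a cube and has a density bounded away from zero. Because the innovation is independent of the regressors, it must then fall within $x$ of either end of its range with probability at least $cx$. The regression is therefore irregular, in the way that estimating the center of a uniform distribution is irregular. We keep the first step and the use of B-splines, and replace least squares in the second step by a linear program. The resulting sup-norm rates are as follows.

\begin{center}\small
\begin{tabular}{llll}
\hline
Specification & Design condition & Stone's rate & This paper\\
\hline
Unrestricted & eigenvalue & $(\log n/n)^{s/(2s+D)}$ & $n^{-1/2}+(\log n/n)^{s/(s+D)}$\\
Additive & eigenvalue & $(\log n/n)^{s/(2s+1)}$ & $n^{-1/2}+(\log n/n)^{s/(s+2)}$\\
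Additive & joint density $\ge c$ & $(\log n/n)^{s/(2s+1)}$ & $n^{-1/2}+n^{-s/(s+1)+o(1)}$\\
\hline
\end{tabular}
\end{center}

The first two rows need no assumption beyond Ballarin's. The first row is minimax for all $s$ and all numbers $D$ of regressors. The second is minimax for $s>2$ and the third for $s>1$. When the term $n^{-1/2}$ dominates, we also obtain simultaneous confidence bands and a limit distribution for impulse responses. Ballarin proves consistency of the responses and leaves inference open.

\paragraph{Literature Review.}
Least squares series estimators attain Stone's rate for independent and mixing data \citep{BCCK,CC}. Recent uniform theory for sieves under physical dependence includes \citet{DZ} and \citet{LZ}. These methods do not use the endpoints of the error distribution.

That endpoints can speed up nonparametric regression is well known; see \citet{KT}, \citet{HVK}, \citet{MR} and \citet{JMR}. The closest results are those of \citet{DNS} and \citet{STM}, who obtain uniform rates of the form $(\log n/n)^{s/(\alpha s+D)}$ for unrestricted boundary regression with independent data. The exponent in our first row is thus the familiar one from that literature. \citet{DNS} also use rates faster than $n^{-1/2}$ to make a preliminary fit asymptotically negligible. Minimizing the largest residual is the classical Chebyshev method, analyzed for linear regression by \citet{YN}. Endpoint methods for autoregressions that are linear in the lags appear in \citet{FR} and \citet{GJ}.

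Our main technical contribution is the additive case, in which the sup-norm exponent of a single component is attained however many components there are. We know of no such result for irregular errors, even with independent data. There is no projection operator through which the errors in other components could be averaged out. Instead, we show that a large error in one component can be sustained only by many errors in the others, and we iterate this observation. The counting behind it is an Occam bound \citep{BEHW}, and the iteration is in the spirit of arguments for expander codes \citep{SS}.

For nonlinear impulse responses, \citet{GHKPH} and \citet{Nik} develop pointwise and uniform root-$n$ inference by doubly robust local projections, and \citet{Via} studies inference for recursive estimators. The doubly robust scores contain a correction for the unknown regression function. Under our more structured model no such term arises.

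\paragraph{}
Section~\ref{s:model} sets out the model. Section~\ref{s:est} defines the estimator and gives the upper and lower bounds, Section~\ref{s:irf} treats impulse responses, and Section~\ref{s:con} discusses limitations. Proofs are in the Appendix. We write $|\cdot|$ for the maximum norm of a vector or sequence, $v_J$ for the coordinates of $v$ in a set $J$, and $\|f\|_R=\sup_R|f|$. A \emph{box} is a product of nondegenerate compact intervals, and $R_J$ is the projection of a box $R$ on the coordinates in $J$.

\section{Model Framework}\label{s:model}

\subsection{General Model}

Let $Z_t=(X_t,Y_t')'\in\R^d$, where $X_t$ is the scalar structural variable. For a lag order $p\ge1$, put
\[
W_{1t}=(1,Z_{t-1}',\dots,Z_{t-p}')',\qquad V_t=(X_t,Z_{t-1}',\dots,Z_{t-p}')'\in\R^D,\qquad D=1+pd .
\]
We observe $Z_{1-p},\dots,Z_n$ from the pseudo-reduced form
\begin{equation}\label{e:model}
X_t=\Pi_1'W_{1t}+\epsilon_{1t},\qquad Y_t=G_2(V_t)+B\epsilon_{1t}+\xi_t ,
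\end{equation}
with the intercept included in $G_2$. The target is $\Pi_2(v,e)=G_2(v)+Be$.

A specification is a nonempty collection $\J$ of disjoint nonempty blocks $J\subseteq\{1,\dots,D\}$. Each coordinate of $G_2$ is an affine function plus $\sum_{J\in\J}g_J(v_J)$, where the $g_J$ are unknown. Let $d_*=\max_{J\in\J}\#J$.

\begin{example}
The \emph{unrestricted} model has a single block with $d_*=D$. The \emph{additive} model has one block for each coordinate, so $d_*=1$. The \emph{nonlinear impact} model has one block for each of $X_t,\dots,X_{t-p}$ and is linear in the lags of $Y_t$.
\end{example}

\subsection{Structural Framework}

\begin{assumption}\label{a:struct}
The vectors $e_t=(\epsilon_{1t},\xi_t')'$ are i.i.d.\ with mean zero and positive variances, and $\epsilon_{1t}$ is independent of $\xi_t$. The matrix $\Omega=\E[W_{1t}W_{1t}']$ is nonsingular.
\end{assumption}

By the first equation of \eqref{e:model}, $\epsilon_{1t}=\iota(V_t)$ for an affine function $\iota$ determined by $\Pi_1$. Hence
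\begin{equation}\label{e:m}
Y_t=m(V_t)+\xi_t,\qquad m=G_2+B\iota,\qquad \Pi_2(v,e)=m(v)+B\{e-\iota(v)\}.
\end{equation}
The dynamics and the impulse responses depend on the coefficients only through $(\Pi_1,m)$. Separating $G_2$ from $B$ requires a normalization, which in \citet{Bal} is implicit in the nonsingularity of the Gram matrix. We allow any normalization $\mathcal LG_2=0$, where $\mathcal L$ is a known linear functional that is continuous in the sup-norm, acts coordinatewise and has $\mathcal L\iota\ne0$. An example is the difference between the values at two points that differ only in the coordinate $X_t$. Then $B=\mathcal Lm/\mathcal L\iota$.

\section{Estimation}\label{s:est}

\subsection{Chebyshev Series Estimation}

The regressors take values in $\W=[0,1]^D$. Let $s\ge1$ be the smoothness index and $\alpha\ge1$ the exponent in Assumption~\ref{a:edge} below. In Ballarin's setting $\alpha=1$. Define
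\[
\beta=\alpha+d_*/s,\qquad \eta_n=(\log n/n)^{1/\beta}=(\log n/n)^{s/(\alpha s+d_*)} .
\]
Let $\mathsf B_J$ be the tensor product cardinal B-spline of degree $\lfloor s\rfloor+1$ in the variables $v_J$. Our dictionary $(b_k)$ consists of $1,v_1,\dots,v_D$ and those functions
\[
2^{-ls}\,\mathsf B_J(2^lv_J-j),\qquad J\in\J,\quad l\ge0,\quad j\in\mathbb Z^J,
\]
that do not vanish identically on $\W$. Write $g_\theta=\sum_k\theta_kb_k$. The sieve retains the affine terms and the levels $l$ with $2^{-ls}\ge\eta_n$, so it has $O(\eta_n^{-d_*/s})=o(n)$ terms.

In step (I), we regress $X_t$ on $W_{1t}$ by least squares to obtain $\widehat\Pi_1$ and the corresponding $\widehat\iota$. In step (II), separately for each coordinate of $Y_t$, we take any measurable solution over the sieve of
\begin{equation}\label{e:lp}
\widehat\theta\in\arg\min_\theta\Big\{\max_{1\le t\le n}|Y_t-g_\theta(V_t)|+\eta_n|\theta|\Big\}.
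\end{equation}
This is a linear program. It targets the conditional midrange, which differs from $m$ by a constant. We therefore recenter and set
\[
\widehat m=g_{\widehat\theta}+\frac1n\sum_{t=1}^n\{Y_t-g_{\widehat\theta}(V_t)\},\qquad
\widehat B=\frac{\mathcal L\widehat m}{\mathcal L\widehat\iota},\qquad
\widehat\Pi_2(v,e)=\widehat m(v)+\widehat B\{e-\widehat\iota(v)\}.
\]
The innovations need not be symmetric. Neither their range nor the H\"older norm of $G_2$ has to be known.

\subsection{Distributional and Design Assumptions}

\begin{assumption}\label{a:dep}
$Z_t=\Psi(e_t,e_{t-1},\dots)\in[0,1]^d$ for a measurable $\Psi$. If $Z_k^\dagger$ is obtained from $Z_k$ by replacing all $e_t$ with $t\le0$ by independent copies, then $\E|Z_k-Z_k^\dagger|\le a_1\exp(-a_2k^\tau)$ for some $a_1,a_2>0$ and $\tau\in(0,1]$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Each $g_J$ belongs to the H\"older class $\Lambda^s([0,1]^J)$.
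\end{assumption}

\begin{assumption}\label{a:edge}
For some $c_\xi>0$, each coordinate $\xi$ of $\xi_t$, with essential infimum $\underline\xi$ and essential supremum $\overline\xi$, satisfies
\[
\min\{\P(\xi\le\underline\xi+x),\ \P(\xi\ge\overline\xi-x)\}\ge c_\xi x^\alpha,\qquad 0<x\le1 .
\]
\end{assumption}

Assumptions~\ref{a:dep} and \ref{a:smooth} are Ballarin's conditions of stationarity, compactness, physical dependence \citep{Wu} and smoothness. Assumption~\ref{a:edge} follows from his Assumption~5.

\begin{lemma}\label{l:edge}
Under Assumptions~\ref{a:struct}--\ref{a:smooth}, if $Y_t$ has a density bounded away from zero on $[0,1]^{d-1}$, then Assumption~\ref{a:edge} holds with $\alpha=1$.
\end{lemma}

We do not impose this density condition, because stationary densities of systems with bounded noise typically vanish at the boundary of their support \citep{ZH}. Assumption~\ref{a:edge} is much weaker. It holds with $\alpha=1$ for uniform, truncated Gaussian and clipped Gaussian innovations, whatever the dynamics.

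Let $\mu$ be the law of $V_t$. We use two alternative conditions on it.

\begin{definition}
A box is \emph{full} if, on it, $\mu$ dominates a positive multiple of Lebesgue measure. A box $R\subseteq\W$ is \emph{regular} if it contains finitely many full boxes whose projections cover $R_J$ for every $J\in\J$. It is \emph{well conditioned} if, for some $c>0$,
\[
\int_Rg_\theta^2\,d\mu\ge c\int_Rg_\theta^2\,dv\qquad\text{for all bounded sequences }\theta .
\]
\end{definition}

With the usual $L^2$ scaling of spline or wavelet bases, $\lambda_{K,n}\lesssim1$ gives the last inequality on the sieve with $R=\W$. By uniform approximation, $\W$ is then well conditioned. For a tensor sieve the inequality extends to all continuous functions, so $\W$ is full and hence regular.

\begin{remark}\label{r:design}
Regularity does not require the support of $\mu$ to be a box. Suppose that $e_t$ is supported on a box and has a density bounded below there. Given the history up to $t-p-1$, the density of $V_t$ is a product of innovation densities evaluated at residuals. The residuals are continuous in $V_t$ and in that history. Hence $\mu$-almost every point is interior to a full box. If, moreover, $X_t$ is i.i.d.\ with support $[0,1]$ in the nonlinear impact model, the same formula and compactness of $[0,1]^{p+1}$ show that $\W$ itself is regular.
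\end{remark}

\subsection{Uniform Convergence and Optimality}

Our main result says that the estimation error is uniformly close to the single random vector $\bar\xi_n=n^{-1}\sum_{t=1}^n\xi_t$.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:struct}--\ref{a:edge} hold and let $R\subseteq\W$ be a box. Then
\[
\|\widehat m-m-\bar\xi_n\|_R=O_P(r_n)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $R$ is regular, $\J$ has one block, and $r_n=\eta_n$;
\item[(ii)] $R$ is regular, $\J$ is arbitrary, and $r_n=\eta_n\exp(C\sqrt{\log n})$ for a constant $C$;
\item[(iii)] $R$ is well conditioned, $\beta\le2$, and $r_n=(\log n/n)^{s/(\alpha s+2d_*)}$.
\end{itemize}
The bounds are uniform over models that share the constants in these conditions.
\end{theorem}

Below, $\|\cdot\|_\infty$ is the sup-norm over $\W\times\mathcal E_1$, where $\mathcal E_1$ is a compact interval containing the values of $\epsilon_{1t}$.

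\begin{corollary}\label{c:main}
If one of the cases of Theorem~\ref{t:main} holds with $R=\W$, then
\[
|\widehat\Pi_1-\Pi_1|=O_P(n^{-1/2}),\qquad \|\widehat\Pi_2-\Pi_2\|_\infty=O_P(n^{-1/2}+r_n).
\]
If $r_n=o(n^{-1/2})$, then $\sqrt n(\widehat\Pi_2-\Pi_2)$ converges weakly in the sup-norm to an affine function with centered Gaussian coefficients. In that case the band $\widehat m_i\pm z_{1-\gamma/2}\,\widehat\sigma_i/\sqrt n$ covers $m_i$ on all of $\W$ with probability tending to $1-\gamma$. Here $\widehat\sigma_i^2$ is the residual variance of coordinate $i$ and $z_{1-\gamma/2}$ is the normal quantile.
\end{corollary}

Taking $\alpha=1$ gives the table in the Introduction. In particular, the generated regressor now costs $n^{-1/2}$ in place of $\zeta_{K,n}\lambda_{K,n}K/\sqrt n$. The next theorem shows what cannot be improved, even under the strongest of the density conditions.

\begin{theorem}\label{t:lower}
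Consider the unrestricted or the additive specification, with any $p\ge1$, $d\ge2$ and $s\ge1$. There is a class $\mathcal P$ of models satisfying Assumptions~\ref{a:struct}--\ref{a:edge} with $\alpha=1$, in which $X_t$, $Y_t$ and $V_t$ have densities bounded away from zero and infinity on the unit cubes, all with common constants, such that for some $c>0$
\[
\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{P\in\mathcal P}\ P\Big(\|\check m-m\|_\W\ge c\big\{n^{-1/2}+(\log n/n)^{s/(s+d_*)}\big\}\Big)\ge\frac14 .
\]
The infimum is over all estimators. The same bound holds for estimators of $\Pi_2$.
\end{theorem}

\section{Impulse Response Analysis}\label{s:irf}

\subsection{Shocked Paths}

Following \citet{Bal}, a shock of size $\delta$ replaces $\epsilon_{1t}$ by $\epsilon_{1t}+\delta\rho(\epsilon_{1t})$. We take the relaxation function $\rho:\R\to[0,1]$ to be continuously differentiable and let $\delta$ range over a compact interval $\mathcal D$. For candidate coefficients $(\pi,f)$, his forward iteration sets $Z_u^*=Z_u$ for $u<t$ and, for $u\ge t$,
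\begin{equation}\label{e:path}
\begin{split}
X_u^*&=X_u+\pi'(W_{1u}^*-W_{1u})+\mathbf 1\{u=t\}\,\delta\rho(X_t-\pi'W_{1t}),\\
Y_u^*&=Y_u+f(V_u^*)-f(V_u).
\end{split}
\end{equation}
Fix a horizon $h$ and write $\Gamma_t(\delta;\pi,f)=Z_{t+h}^*-Z_{t+h}$. Let $V_{t,j}(\delta)$ denote $V_{t+j}^*$ at the true coefficients. The response and its estimator are
\[
\IRF_h(\delta)=\E\,\Gamma_t(\delta;\Pi_1,m),\qquad
\widehat{\IRF}_h(\delta)=\frac1{n-h}\sum_{t=1}^{n-h}\Gamma_t(\delta;\widehat\Pi_1,\widehat m).
\]

\subsection{Asymptotic Normality}

Constants cancel from $f$ in \eqref{e:path}, so the leading error $\bar\xi_n$ of $\widehat m$ does not affect the response.

\begin{theorem}\label{t:irf}
Let Assumptions~\ref{a:struct}--\ref{a:edge} hold with $\beta<2$. Suppose that one of the following holds for all $\delta\in\mathcal D$ and $0\le j\le h$:
\begin{itemize}
\item[(a)] $V_{t,j}(\delta)\in\W$ almost surely, and Theorem~\ref{t:main} applies to $R=\W$ with $r_n=o(n^{-1/2})$;
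\item[(b)] the law of $V_{t,j}(\delta)$ is at most $C\mu$ for a fixed $C$, and the support of $\mu$ is the closure of its interior.
\end{itemize}
Then, uniformly in $\delta\in\mathcal D$,
\[
\widehat{\IRF}_h(\delta)=\frac1n\sum_{t=1}^n\Big\{\Gamma_t(\delta;\Pi_1,m)+A(\delta)\,\Omega^{-1}W_{1t}\epsilon_{1t}\Big\}+o_P(n^{-1/2}),
\]
where $A(\delta)=\E\,\partial_\pi\Gamma_t(\delta;\Pi_1,m)$. The process $\sqrt n(\widehat{\IRF}_h-\IRF_h)$ converges weakly in $C(\mathcal D;\R^d)$ to a centered Gaussian process. The limit is that of the infeasible estimator which uses $m$ in place of $\widehat m$.
\end{theorem}

For additive models with $\alpha=1$, the condition $\beta<2$ means $s>1$. Case (b) needs neither a lower bound on the regressor density nor an eigenvalue condition. It holds for the innovations of Remark~\ref{r:design} if $\epsilon_{1t}$ has a bounded density and $e\mapsto e+\delta\rho(e)$ maps its support into itself with derivative uniformly bounded away from zero. Indeed, the shocked innovation then has a bounded likelihood ratio, and hence so does the shocked path.

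\begin{remark}
Confidence intervals need no long-run variance estimate. Compute a coordinate of $\widehat{\IRF}_h(\delta)$ separately on a fixed number $k\ge2$ of consecutive subsamples of equal length. By the expansion and the invariance principle used in its proof, the $k$ estimates are asymptotically independent and normal with a common variance. If that variance is positive, the Student interval with $k-1$ degrees of freedom is asymptotically exact, as in \citet{IM}.
\end{remark}

\section{Conclusion}\label{s:con}

The support and density conditions used to analyze series estimators of structural autoregressions carry enough information to estimate an additive nonlinear equation uniformly at the parametric rate. Impulse responses can then be analyzed as if that equation were known.

The gain comes from changing the estimator, and we claim no such rate for least squares. It depends on Assumption~\ref{a:edge}. A Chebyshev fit is sensitive to outliers, and large samples may be needed when $c_\xi$ is small. Two gaps remain in the theory for $\alpha=1$. For the additive model with $s=1$ on a regular box, the upper and lower bounds differ by a factor $\exp(O(\sqrt{\log n}))$. Under the eigenvalue condition alone, we do not know the optimal additive rate for $1\le s\le2$.

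\appendix
\begin{center}\Large APPENDIX\end{center}

\section{Proofs}

\paragraph{Notation.}
Constants $c,C>0$ do not depend on $n$ and may change from line to line, and $n$ is taken sufficiently large. Until the proof of Corollary~\ref{c:main} we work with one coordinate of $Y_t$. Put
\[
H=\frac{\overline\xi-\underline\xi}2,\qquad
\xi_t^\circ=\xi_t-\frac{\overline\xi+\underline\xi}2,\qquad
m^\circ=m+\frac{\overline\xi+\underline\xi}2,\qquad
\Delta=g_{\widehat\theta}-m^\circ .
\]
Thus $|\xi_t^\circ|\le H$, the residuals in \eqref{e:lp} are $\xi_t^\circ-\Delta(V_t)$, and
\begin{equation}\label{e:decomp}
\widehat m-m-\bar\xi_n=\Delta-\frac1n\sum_{t=1}^n\Delta(V_t).
\end{equation}
Let $\G=\{g_\theta:|\theta|\le1\}$, with all levels allowed. We often use that $n\eta_n^\beta=\log n$ and that, since $\beta>1$, $n\eta_n$ exceeds a positive power of $n$.

\subsection{Lemma~\ref{l:edge}}

\begin{proof}
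The summands in $Y_t=m(V_t)+\xi_t$ are bounded and independent, so their essential suprema add up to that of $Y_t$, which is $1$. Hence $m(V_t)\le1-\overline\xi$ almost surely, and
$\P(\xi_t\ge\overline\xi-x)\ge\P(Y_t\ge1-x)\ge cx$.
The lower endpoint is treated in the same way.
\end{proof}

\subsection{Theorem~\ref{t:main}}

We first collect some deterministic facts.

\begin{lemma}\label{l:spline}
\begin{itemize}
\item[(i)] On $\W$, $m^\circ$ equals an element of $M\G$ for some finite $M\ge1$. Dropping the levels outside the sieve changes any $g\in\G$ by at most $C\eta_n$.
\item[(ii)] For $g\in\G$ and $|v-v'|\le1$ we have $|g(v)-g(v')|\le C|v-v'|^{1/2}$. If $s>1$, the gradients of the elements of $\G$ are uniformly bounded and uniformly equicontinuous on $\R^D$.
\item[(iii)] For $0<x\le1$, $\G$ has an $x$-net in $\|\cdot\|_\W$ with at most $\exp(Cx^{-d_*/s})$ elements.
\item[(iv)] On a box in $\R^J$ with sides at most $w\le1$, the block $J$ component of any $g\in\G$ is within $Cw^s$ of a polynomial of degree at most $\lfloor s\rfloor$.
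\item[(v)] There is an integer $N_0=N_0(s,D)$ with the following property. Let $f$ be within $y$ of a polynomial of degree at most $\lfloor s\rfloor$ on a box $Q$ of dimension at most $D$, and cut each side of $Q$ into $N_0$ equal parts. Then one of $f$ and $-f$ is at least $\|f\|_Q/2-2y$ throughout one of the resulting subcells.
\end{itemize}
\end{lemma}

\begin{proof}
A bounded number of B-splines of each level are nonzero at any point. So the level $l$ part of $g\in\G$ has derivatives of order $k\le\lfloor s\rfloor+1$ bounded almost everywhere by $C2^{l(k-s)}$. Summing over $l$ gives the truncation bound. It also gives (ii), through the series $\sum_l2^{l(k-s)}\min(1,2^l|v-v'|)$ for $k=0,1$.

A function in $\Lambda^s([0,1]^J)$ is uniformly within $C2^{-ls}$ of a level $l$ spline $S_l$ \citep[Chapter 12]{Sch}. The spline spaces are nested, so $S_l-S_{l-1}$ is a level $l$ spline bounded by $C2^{-ls}$ on the cube. The B-splines active on a dyadic cell are linearly independent there, so its coefficients are also $O(2^{-ls})$. Telescoping proves (i).

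For (iii), choose $l_0$ with $2^{-l_0s}\asymp x$ and drop the higher levels. Round the affine coefficients to precision $x$, and those of level $l\le l_0$ to precision $2^{-(s+1)(l_0-l)}$. The error is $O(x)$. The logarithm of the number of outcomes is at most $C\log(2/x)+C\sum_{l\le l_0}2^{ld_*}(1+l_0-l)\le Cx^{-d_*/s}$.

For (iv), replace each level with $2^l\le1/w$ by a Taylor polynomial of degree $\lfloor s\rfloor$, and drop the others. With $k=\lfloor s\rfloor+1>s$, the error is at most $C\sum_{2^l\le1/w}w^k2^{l(k-s)}+Cw^s\le Cw^s$.

For (v), rescale $Q$ to the unit cube. By equivalence of norms, the polynomial $P$ has Lipschitz constant at most $C\|P\|_Q$. For large $N_0$ it therefore keeps its sign, and has modulus at least $\|P\|_Q/2$, on a subcell containing a maximizer of $|P|$.
\end{proof}

We use the expansion in (i) to extend $m^\circ$ and $m$ to $\R^D$.

The next lemma shows that large sets are visited at dates with extreme innovations. Fix $h\ge0$ and let $U_t=(Z_{t-p},\dots,Z_{t+h})$. A \emph{coded family} is a finite nonrandom family of Borel sets $A$, with numbers $\ell(A)$ such that $\sum_Ae^{-\ell(A)}\le1/n$.

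\begin{lemma}\label{l:hit}
There is an integer $q\asymp(\log n)^{1/\tau}$ with $q\ge\log n$ for which the following hold.
\begin{itemize}
\item[(i)] There are copies $U_t^\dagger$ of $U_t$ such that $\max_{t\le n}|U_t-U_t^\dagger|\le n^{-2}$ with probability at least $1-1/n$. For any coded family, with probability at least $1-2/n$, all its members satisfy
\[
\tfrac n2\P(U_t\in A)-q\ell(A)\le\#\{t\le n:U_t^\dagger\in A\}\le2n\P(U_t\in A)+q\ell(A).
\]
\item[(ii)] Take a coded family of subsets of $\W$ and a number $x\in(0,1]$. With probability at least $1-5/n$, for every member with $n\mu(A)>C(q+x^{-\alpha})\ell(A)$ and for either sign, there is $t\le n$ such that $\operatorname{dist}(V_t,A)\le n^{-2}$ and $\pm\xi_t^\circ\ge H-x$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Construct $U_t^\dagger$ by keeping $e_{t+h-q+1},\dots,e_{t+h}$ and replacing all earlier innovations by copies, drawn independently for each $t$. By Assumption~\ref{a:dep}, $q$ can be chosen so that $\E|U_t-U_t^\dagger|\le n^{-4}$. Markov's inequality gives the first claim.

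Within each residue class modulo $q$, the $U_t^\dagger$ are i.i.d. Let $N$ be the count in the statement. H\"older's inequality across the $q$ classes gives
\[
\E e^{\pm N/q}\le\exp\{(e^{\pm1}-1)\,n\P(U_t\in A)/q\}.
\]
Each of the two bounds therefore fails with probability at most $e^{-\ell(A)}$. Now sum over $A$.

(ii) Fix $A$ and a sign. Let $N_t$ count the dates $u\le t$ with $\operatorname{dist}(V_u,A)\le n^{-2}$. Let $I_t$ indicate that none of these dates has $\pm\xi_u^\circ\ge H-x$. Put $\kappa=c_\xi x^\alpha$. The innovation $\xi_t$ is independent of $(V_t,e_{t-1},e_{t-2},\dots)$, and $(1-\kappa)e^\kappa\le1$. Hence $I_te^{\kappa N_t}$ is a supermartingale, and
\[
\P\{I_n=1,\ \kappa N_n\ge\ell(A)\}\le e^{-\ell(A)} .
\]
On the events in (i), $N_n\ge n\mu(A)/2-q\ell(A)\ge\ell(A)/\kappa$ if $C$ is large. A union bound finishes the proof.
\end{proof}

It follows that the error cannot be large and of one sign on a set that has both a large mass and a short description.

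\begin{lemma}\label{l:excl}
With probability at least $1-C/n$, $\Delta\in C\G$. Moreover, there is a constant $C_1$ such that, for any coded family of subsets of $\W$ and any $x\in[\eta_n,1]$, the following holds with probability at least $1-C/n$. If $\Delta>C_1x$ throughout a member $A$, or $\Delta<-C_1x$ throughout $A$, then
\begin{equation}\label{e:excl}
n\mu(A)\le C(q+x^{-\alpha})\,\ell(A).
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat H=\max_t|\xi_t^\circ-\Delta(V_t)|$. Comparing $\widehat\theta$ with the truncated expansion of $m^\circ$ in \eqref{e:lp} gives, for a constant $C_0$,
\begin{equation}\label{e:basic}
\widehat H+\eta_n|\widehat\theta|\le H+C_0\eta_n .
\end{equation}
Put $\widehat M=|\widehat\theta|+M$, so that $\Delta/\widehat M\in\G$. As $g$ runs over an $\eta_n/4$-net of $\G$, the sets $\{v\in\W:\pm g(v)\ge0\}$ form a coded family with $\ell=C\eta_n^{-d_*/s}$. Since $(q+\eta_n^{-\alpha})\ell=O(n/\log n)$, Lemma~\ref{l:hit}(ii) with $x=\eta_n$ applies to every member of mass at least $1/2$.

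Take $g$ in the net within $\eta_n/4$ of $\Delta/\widehat M$. By symmetry, suppose that $\mu(g\ge0)\ge1/2$. Then there is $t$ with $\xi_t^\circ\le-H+\eta_n$ and, by Lemma~\ref{l:spline}(ii),
\[
\Delta(V_t)\ge-\widehat M(\eta_n/4+C/n)\ge-\widehat M\eta_n/2 .
\]
Thus $\widehat H\ge H-\eta_n-\widehat M\eta_n/2$. Inserting this in \eqref{e:basic} gives $|\widehat\theta|\le2C_0+2+M$, which is the first claim.

Now let $C_1=C_0+3$. Suppose that $\Delta>C_1x$ on a member $A$ that violates \eqref{e:excl}. Lemma~\ref{l:hit}(ii) gives a date with
\[
\Delta(V_t)-\xi_t^\circ\ge C_1x-C/n+H-x>H+C_0\eta_n ,
\]
contradicting \eqref{e:basic}. The other sign is symmetric.
\end{proof}

\begin{lemma}\label{l:tail}
With probability tending to one,
\begin{equation}\label{e:tail}
\mu(|\Delta|>x)\le C(x^{-\beta}+q^C)/n\qquad\text{for all }x\ge C\eta_n .
\end{equation}
Let $\Phi(u,\delta)$ be a Lipschitz map into $\R^D$ such that the law of $\Phi(U_t,\delta)$ is at most $C\mu$ for every $\delta\in\mathcal D$. Then
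\begin{equation}\label{e:avg}
\int|\Delta|\,d\mu+\sup_{\delta\in\mathcal D}\frac1n\sum_{t=1}^n|\Delta(\Phi(U_t,\delta))|=O_P(\eta_n).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Delta\in C\G$ is bounded on $\W$, it suffices to treat the $O(\log n)$ values $x=2^i\eta_n\le1$. Let $g$ be an element of an $x$-net of $C\G$ that is within $x$ of $\Delta$. On $\W$,
\[
\{\pm\Delta>(C_1+2)x\}\subseteq\{\pm g>(C_1+1)x\}\subseteq\{\pm\Delta>C_1x\}.
\]
As $g$ runs over the net, the middle sets form a coded family with $\ell=C(x^{-d_*/s}+\log n)$. By Young's inequality, $(q+x^{-\alpha})\ell\le C(x^{-\beta}+q^C)$. So \eqref{e:tail} follows from \eqref{e:excl}.

By continuity in $\delta$, almost surely all $\Phi(U_t,\delta)$ and $\Phi(U_t^\dagger,\delta)$ lie in $\W$. Apply Lemma~\ref{l:hit}(i) to the sets $\{u:|g(\Phi(u,\delta'))|>2x\}$, with $g$ in the net and $\delta'$ in an $n^{-2}$-grid of $\mathcal D$. A code length of the same order is available. If $|\Delta(\Phi(U_t,\delta))|>4x$, then $U_t^\dagger$ lies in the set given by the nearest $g$ and $\delta'$. That set has probability at most $C\mu(|g|>2x)\le C\mu(|\Delta|>x)$. Hence, for $x\ge C\eta_n$,
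\[
\sup_{\delta}\#\{t\le n:|\Delta(\Phi(U_t,\delta))|>4x\}\le C(x^{-\beta}+q^C).
\]
Integrating this bound and \eqref{e:tail} over $x\in[C\eta_n,C]$ shows that both terms in \eqref{e:avg} are at most $C\eta_n+C(\eta_n^{1-\beta}+q^C)/n=O(\eta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:decomp} and \eqref{e:avg} with $\Phi(U_t,\delta)=V_t$, it suffices to prove that $\|\Delta\|_R=O_P(r_n)$. We work on the events of Lemmas~\ref{l:excl} and \ref{l:tail}.

For (i) and (ii) we may assume that $R$ is full. Indeed, on a full box $R'$, the oscillation of the block $J$ component of $\Delta$ over $R_J'$ is at most $2\|\Delta\|_{R'}$. The slope in any coordinate outside the blocks is at most $C\|\Delta\|_{R'}$. If $R$ is regular, the connected set $R_J$ is covered by finitely many closed sets $R_J'$, so the oscillation over $R_J$ is at most the sum of the oscillations over these. Hence $\|\Delta\|_R\le C\max_{R'}\|\Delta\|_{R'}$.

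\medskip\noindent\emph{Case (i).}
Let $x=a\eta_n$, with $a$ a large constant. Cut each side of $R_J$ into $\lceil x^{-1/s}\rceil$ equal parts, leaving the other coordinates uncut. On each resulting cell, $\Delta$ is within $Cx$ of a polynomial, by Lemma~\ref{l:spline}(iv). The subcells of Lemma~\ref{l:spline}(v) number fewer than $n$, so they form a coded family with $\ell=2\log n$. Each satisfies
\[
n\mu(A)\ge cnx^{d_*/s}=ca^\beta x^{-\alpha}\log n .
\]
As $q\le x^{-\alpha}$, this violates \eqref{e:excl} for large $a$. So neither $\Delta$ nor $-\Delta$ exceeds $C_1x$ throughout any subcell. Lemma~\ref{l:spline}(v) gives $\|\Delta\|_R\le Cx$.

\medskip\noindent\emph{Case (ii).}
Treat each coordinate outside the blocks as a further block. There are then at most $D$ blocks. Put $L=\exp(\sqrt{\log n})$ and $x=L\eta_n$.

\emph{Step 1: centering.} By \eqref{e:tail} and fullness, the set $\{v\in R:|\Delta(v)|>x\}$ has volume $o(1)$. By Fubini's theorem, for each block $J$ we can fix the other coordinates so that the resulting section $\Delta_J(v_J)$ satisfies $|\Delta_J|\le x$ outside a subset of $R_J$ of volume $o(1)$. By additivity, $\Delta=c_0+\sum_J\Delta_J$ for a constant $c_0$. Evaluating at a point where $|\Delta|$ and all $|\Delta_J|$ are at most $x$ gives $|c_0|\le(D+1)x$.

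\emph{Step 2: bad cells.} Cut each side of each $R_J$ into $\lceil x^{-1/s}\rceil$ equal parts, and cut the cells into subcells as in Lemma~\ref{l:spline}(v). Altogether there are fewer than $n$ cells and subcells. Call a cell $Q\subseteq R_J$ \emph{$y$-bad} if $\|\Delta_J\|_Q>y$. Let $\nu_J(y)$ be the number of such cells, and let $\nu(y)=\sum_J\nu_J(y)$.

Take $y_0=C_2x$, with $C_2>\max(4,C_1+1)$ sufficiently large. By Lemma~\ref{l:spline}(iv) and (v), for $y\ge y_0$ every $y$-bad cell has a subcell on which $\Delta_J>y/4$ throughout or $\Delta_J<-y/4$ throughout. By Step~1, the $y_0$-bad cells are therefore a fraction $o(1)$ of the cells of each block.

\emph{Step 3: expansion.} We claim that
\begin{equation}\label{e:expand}
\nu(8Dy)\le\nu(y)/L\qquad\text{for all }y\ge y_0 .
\end{equation}
Consider all products $\prod_IA_I$ in which one factor is a union of listed subcells, and each other factor is the union of all cells of its block except listed ones. At most $Dn^k$ products are described by $k$ listed items. So they form a coded family with $\ell=3(k+1)\log n$, where $k$ is the length of the shortest description. This family does not depend on $y$ or on the data. We apply Lemma~\ref{l:excl} to it with our value of $x$.

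Fix $y\ge y_0$ and a block $J$ with $\nu_J(8Dy)\ge1$. At least half of its $8Dy$-bad cells have the same sign in Step~2, say positive. Let $A_J$ be the union of one subcell from each of them on which $\Delta_J>2Dy$. For $I\ne J$, let $A_I$ be the union of the cells that are not $y$-bad. Throughout $A=\prod_IA_I$,
\[
\Delta>2Dy-(D-1)y-(D+1)x=(D+1)(y-x)>C_1x .
\]
Each $A_I$ with $I\ne J$ fills at least half of $R_I$, so $\mu(A)\ge c\,\nu_J(8Dy)\,x^{d_*/s}$. The set $A$ is described by at most $\nu(y)$ items, and $\nu(y)\ge1$. Since $q\le x^{-\alpha}$, \eqref{e:excl} gives
\[
\nu_J(8Dy)\le C\,\frac{\log n}{nx^\beta}\,\nu(y)=CL^{-\beta}\nu(y).
\]
Summing over $J$ and using $\beta>1$ proves \eqref{e:expand}.

\emph{Step 4: iteration.} Let $k=\lceil\sqrt{\log n}\,\rceil$, so that $L^k\ge n>\nu(y_0)$. By \eqref{e:expand}, the integer $\nu((8D)^ky_0)$ is zero. Therefore
\[
\|\Delta\|_R\le|c_0|+D(8D)^ky_0\le\eta_n\exp(C\sqrt{\log n}).
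\]

\medskip\noindent\emph{Case (iii).}
Put $a=\|\Delta\|_R\le C$. We may assume that $a\ge C\eta_n$. Write $\Delta$ as a constant plus at most $D$ block components, each with Lebesgue mean zero on $R$. These terms are orthogonal in $L^2(R,dv)$, and one of them has sup-norm at least $a/(D+1)$. Apply Lemma~\ref{l:spline}(iv) and (v) on a cell with sides $ca^{1/s}$ containing a maximizer of its modulus. That term then has modulus at least $ca$ on a set of volume at least $ca^{d_*/s}$. Since $R$ is well conditioned, \eqref{e:tail} yields
\[
ca^{2+d_*/s}\le\int_R\Delta^2d\mu\le C\eta_n^2+\frac Cn\int_{C\eta_n}^a(x^{1-\beta}+xq^C)\,dx
\le C\,\frac{\log n}n\,a^{2-\beta}+C\,\frac{q^C}n\,a^2 .
\]
The last step uses $\beta\le2$ and $\eta_n^2=\eta_n^{2-\beta}\log n/n$. Hence either $a^{\beta+d_*/s}\le C\log n/n$ or $a^{d_*/s}\le Cq^C/n$. Both imply $a\le Cr_n$.
\end{proof}

\subsection{Corollary~\ref{c:main}}

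\begin{proof}
The sequence $(W_{1t}\epsilon_{1t},\xi_t)$ is a bounded, stationary and ergodic martingale difference. Hence
\begin{equation}\label{e:first}
\widehat\Pi_1-\Pi_1=\Omega^{-1}\frac1n\sum_{t=1}^nW_{1t}\epsilon_{1t}+o_P(n^{-1/2}),
\end{equation}
and $\sqrt n(\widehat\Pi_1-\Pi_1,\bar\xi_n)$ is asymptotically normal. By \eqref{e:m},
\begin{align*}
\widehat B-B&=\{\mathcal L(\widehat m-m)-B\,\mathcal L(\widehat\iota-\iota)\}/\mathcal L\widehat\iota,\\
\widehat\Pi_2-\Pi_2&=(\widehat m-m)-\widehat B(\widehat\iota-\iota)+(\widehat B-B)(e-\iota).
\end{align*}
By Theorem~\ref{t:main}, $\widehat\Pi_2-\Pi_2$ is thus an affine function of $(v,e)$ whose coefficients are linear in $(\widehat\Pi_1-\Pi_1,\bar\xi_n)$, up to a uniform remainder $O_P(r_n+n^{-1})$. This gives the rate and the limit. For the band, $\|\widehat m_i-m_i\|_\W=|\bar\xi_{n,i}|+o_P(n^{-1/2})$, and $\widehat\sigma_i$ is consistent because $\widehat m_i$ is uniformly consistent.
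\end{proof}

\subsection{Theorem~\ref{t:lower}}

\begin{proof}
\emph{The models.} Let $X_t$ be i.i.d.\ uniform on $[0,1]$, and let $\xi_t$ be uniform on $[-\frac14,\frac14]^{d-1}$. Choose a smooth curve $f_0:[0,1]\to[\frac14,\frac34]^{d-1}$ that stays at each vertex of this cube on some interval, and at its center on an interval $I$. Let $J$ be the block containing $X_{t-p}$; it has size $d_*$.

For small $w$, take $N\asymp w^{-d_*}$ disjoint cubes $Q_k\subset[0,1]^J$ with sides $w$ and centers $c_k$, whose $X_{t-p}$ coordinates lie in $I$. Let $\varphi$ be smooth and supported in $(-\frac12,\frac12)^J$, with $0\le\varphi\le\varphi(0)=1$. For $\sigma\in\{0,1\}^N$, obtain $m_\sigma$ from $f_0(X_{t-p})$ by adding
\[
w^s\sum_{k=1}^N\sigma_k\,\varphi\big((v_J-c_k)/w\big)
\]
to the first coordinate. The H\"older norms are bounded, and $Y_t\in[0,1]^{d-1}$.

Whenever $X_{t-p}$ lies in a vertex interval, $Y_t$ equals that vertex plus $\xi_t$. After $p$ consecutive such dates, any two solutions with the same innovations coincide. A stationary causal solution therefore exists, and Assumption~\ref{a:dep} holds with $\tau=1$ uniformly in $w$ and $\sigma$. Given the history up to $t-p-1$, the density of $V_t$ is at most $2^{p(d-1)}$. Given that $X_{t-p-1},\dots,X_{t-2p}$ lie in prescribed vertex intervals, $V_t$ is uniform on a box, and these boxes cover $\W$. Thus the density of $V_t$ is bounded above and below on $\W$, and so are its marginals.

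\emph{The nonparametric term.} Restart the system at date $-n$ with independent uniform lags of $Y$, keeping the same $X_t$ and $\xi_t$. The restarted and stationary samples agree from date $1-p$ on with probability $1-o(1)$, uniformly in $\sigma$. So it suffices to treat the experiment in which the entire restarted path is observed.

Give $\sigma$ the uniform prior. The likelihood is a constant times the indicator that all residuals lie in $[-\frac14,\frac14]^{d-1}$. As the cubes are disjoint, the posterior is uniform on a product subset of $\{0,1\}^N$. If this subset has more than one element, some $\sigma_k$ is a fair coin under the posterior. Any estimator then errs by at least $w^s/2$ with posterior probability at least $1/2$.

Say that $Q_k$ is \emph{revealed} at date $t$ if $(V_t)_J\in Q_k$ and the first coordinate of $\xi_t$ exceeds $\frac14-w^s$ in modulus. If $Q_k$ is never revealed, both values of $\sigma_k$ have positive likelihood. Let $N_t$ be the number of cubes not revealed by date $t$, with $N_t=N$ for $t\le-n$. It drops by at most one per period. Given $\sigma$ and the history up to $t-p-1$, the expected drop at date $t$ is at most $Cw^{s+d_*}N_{t-p-1}$. Hence
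\[
T=\sum_{t=1-n}^n\frac{N_{t-1}-N_t}{\max(N_{t-p-1},1)}\qquad\text{satisfies}\qquad\E T\le Cnw^{s+d_*}.
\]
Since $N_{t-p-1}\le N_{t-1}+p$, the event $N_n=0$ implies $T\ge\sum_{u=1}^N(u+p)^{-1}\ge\log\{N/(p+1)\}$. Take $w^{s+d_*}=c\log n/n$ with $c$ small. Markov's inequality gives $\P(N_n=0)\le1/2$. So every estimator errs by at least $w^s/2$ with average probability at least $1/4$.

\emph{The parametric term.} Take $Y_t=f_0(X_{t-p})+u_t$, where the coordinates of $u_t$ are independent on $[-\frac14,\frac14]$. The first has density $2(1+\vartheta u)$ and the others are uniform. For $0\le\vartheta\le1$ all the assumptions hold with $\xi_t=u_t-\E u_t$, and the first coordinate of $m$ is shifted by $\vartheta/48$. The Kullback--Leibler divergence of the sample at $\vartheta=n^{-1/2}$ from that at $\vartheta=0$ is at most $(n+p)\vartheta^2/48\le1/24$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the two models, any estimator therefore errs by at least $n^{-1/2}/96$ with probability at least $1/4$.

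Let $\mathcal P$ contain all these models. In each of them $m(v)=\Pi_2(v,v_1-\frac12)$, so the bound carries over to $\Pi_2$.
\end{proof}

\subsection{Theorem~\ref{t:irf}}

\begin{proof}
Since $\beta<2$ and $\alpha\ge1$, we have $s>1$ and $\eta_n=o(n^{-1/2})$. By Lemmas~\ref{l:spline}(ii) and \ref{l:excl}, with probability tending to one the functions $m$, $\widehat m$ and $\Delta$ have gradients in a fixed bounded and uniformly equicontinuous family. In particular, $V_{t,j}(\delta)$ is a Lipschitz function of $(U_t,\delta)$.

\emph{Step 1: replacing $\widehat m$ by $m$.} Let $\mathcal S$ be $\W$ in case (a) and the support of $\mu$ in case (b). Almost surely it contains all $V_{t,j}(\delta)$. We have $\|\Delta\|_\W=o_P(1)$ in case (a) and $\int|\Delta|d\mu=o_P(1)$ in case (b). The class $C\G$ is relatively compact in $C^1(\W)$. Any limit point at which the relevant norm is zero vanishes on $\mathcal S$. Its gradient vanishes there too, because $\mathcal S$ is the closure of its interior. Therefore $\|\nabla\Delta\|_{\mathcal S}=o_P(1)$.

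Let $\widehat V_{t,j}$ and $\check V_{t,j}$ be the regressors produced by \eqref{e:path} with $(\widehat\Pi_1,\widehat m)$ and $(\widehat\Pi_1,m)$, respectively. As $\widehat m-m-\Delta$ is constant, the corresponding values of $Y_{t+j}^*$ differ by
\[
\widehat m(\widehat V_{t,j})-\widehat m(\check V_{t,j})+\Delta(\check V_{t,j})-\Delta(V_{t+j}).
\]
Induction on $j$ gives
\begin{equation}\label{e:oracle}
|\Gamma_t(\delta;\widehat\Pi_1,\widehat m)-\Gamma_t(\delta;\widehat\Pi_1,m)|\le C\sum_{j=0}^h\big\{|\Delta(\check V_{t,j})|+|\Delta(V_{t+j})|\big\}.
\end{equation}
A similar induction gives $|\check V_{t,j}-V_{t,j}(\delta)|\le C|\widehat\Pi_1-\Pi_1|=O_P(n^{-1/2})$. By the gradient bound and equicontinuity,
\[
\Delta(\check V_{t,j})=\Delta(V_{t,j}(\delta))+o_P(n^{-1/2})
\]
uniformly in $t$ and $\delta$. The average of \eqref{e:oracle} over $t$ is therefore $o_P(n^{-1/2})$ uniformly in $\delta$. In case (a) this follows from the bound $\|\Delta\|_\W=O_P(r_n)$ in the proof of Theorem~\ref{t:main}, and in case (b) from \eqref{e:avg}.

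\emph{Step 2: the first-stage error.} The derivative $\partial_\pi\Gamma_t(\delta;\pi,m)$ is a continuous function of $(U_t,\delta,\pi)$, hence uniformly continuous on compact sets. By the ergodic theorem and a finite cover of $\mathcal D$, its sample mean at $\Pi_1$ converges uniformly to the continuous function $A(\delta)$. A Taylor expansion and \eqref{e:first} give the stated expansion. Replacing $n-h$ by $n$ costs $O(1/n)$.

\emph{Step 3: weak convergence.} We use the following invariance principle \citep{Han,Wu}. Let $\chi_t$ be a centered, square integrable, stationary causal function of i.i.d.\ innovations, and define $\chi_k^\dagger$ as in Assumption~\ref{a:dep}. If $\sum_k\|\chi_k-\chi_k^\dagger\|_{L^2}<\infty$, then its partial sum process, divided by $\sqrt n$, converges to a multiple of Brownian motion.

For each $\delta$, the summands in the expansion are bounded Lipschitz functions of $U_t$ with mean $\IRF_h(\delta)$. After centering and a shift of the time index by $h$, their linear combinations satisfy this condition by Assumption~\ref{a:dep}. This proves convergence of the finite-dimensional distributions.

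The term involving $A(\delta)$ is tight, being a fixed continuous function times a tight vector. For the other term, let $\chi_t$ be a centered coordinate of $\Gamma_t(\delta;\Pi_1,m)-\Gamma_t(\delta';\Pi_1,m)$, and put $a=|\delta-\delta'|$. Then $|\chi_t|\le Ca$. Replacing in $\chi_k$ the innovations on which $\chi_0$ depends gives
\[
|\operatorname{Cov}(\chi_0,\chi_k)|\le Ca\min\{a,e^{-ck^\tau}\}\le Ca^{3/2}e^{-ck^\tau/2}.
\]
Hence $\E(n^{-1/2}\sum_{t\le n}\chi_t)^2\le C|\delta-\delta'|^{3/2}$, and Kolmogorov's criterion gives tightness in $C(\mathcal D;\R^d)$. By Step~1, the estimator that uses $m$ has the same limit.
\end{proof}

\end{document}
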